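\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\vec}[1]{\mathbf{#1}}
\renewcommand{\qedsymbol}{\textsc{q.e.d.}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\true}{\mathsf{tt}}
\newcommand{\false}{\mathsf{ff}}
\newcommand{\FALSE}{\mbox{\textsc{false}}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\FOL}[2][]{#2^{#1}_{\mathit{FOL}}}
\newcommand{\ML}[1]{#1_{\mathit{ML}}}
\newcommand{\folmodels}{\models_{\mathit{FOL}}}
\newcommand{\mlmodels}{\models_{\mathit{ML}}}
\newcommand{\B}[1]{\boxed{#1}}
\newcommand{\red}{\twoheadrightarrow_{\beta}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\St}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

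\title{Coalescing as $\beta$-Expansion:\\
  A Simple Soundness Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Coalescing abstracts formulas of constant-domain first-order modal logic to
  first-order formulas. We prove it sound by showing that a substitution
  followed by $\beta$-reduction undoes it. The proof covers non-recursive
  operator definitions, provided that each fresh symbol receives the quantified
  variables it hides as arguments. The original rule for defined operators omits
  these arguments, and we show that this makes it unsound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many steps of a proof in first-order modal logic (FOML) need only first-order
logic (FOL). To hand such steps to an ordinary prover, Doligez, Kriener, Lamport,
Libal and Merz~\cite{coalescing} replace the modal parts of a formula $\varphi$
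by fresh symbols, an operation they call \emph{coalescing}. Their main result is
that the abstraction $\FOL{\varphi}$ is sound: from
$\FOL{\Gamma} \folmodels \FOL{\varphi}$ one may conclude $\Gamma \models \varphi$.
They state it for the basic language as Theorem~1 and for the language with
defined operators as Theorem~6.

Their proof is the only earlier one known to us. It interprets the fresh symbols
by hand and compares the two semantics by induction. Defined operators call for a
second interpretation, a second comparison, and two further inductive lemmas on
replacing an argument by its value.

We give a proof in which all of this is replaced by one syntactic observation.
Regard the modality as a binder of a hidden state variable. Then putting back
what each fresh symbol stands for turns $\FOL{\varphi}$ into a $\lambda$-term that
$\beta$-reduces to $\varphi$. Soundness follows from the textbook substitution
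lemma, which does not mention modalities and whose short proof we include.

This proves Theorem~1 of~\cite{coalescing} as stated. Their Theorem~6 is false if
the rule for defined operators is taken literally, because a fresh symbol can
lose its dependence on a quantified variable. We prove it for the rule amended to
pass such variables as arguments, as their rule for the modality already does.
Where no such variable is lost, the two rules coincide.

\paragraph{Outline of this Paper.}
The idea and its origins are explained in Section~\ref{sec:motivation}, and
Section~\ref{sec:foml} fixes the logic. The main proof is in
Section~\ref{sec:modal}. Section~\ref{sec:ml} covers the companion abstraction to
propositional modal logic (ML), and Section~\ref{sec:counter} gives the
counterexample to the unamended rule. Section~\ref{sec:conclusion} compares the
two proofs.

\section{Motivation}\label{sec:motivation}

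\subsection{A Sample Abstraction}

Let $\nabla$ be the modality, define $d(p,q) \triangleq p \imp \nabla q$, and let
$u$ and $v$ be flexible variables, whose values depend on the state. Writing $s$
for the current state, we can display this dependence in $d(u,v)$ as
\begin{equation}\label{eq:sample}
  \hat u\,s \;\imp\; \N\,s\,(\lambda s.\,\hat v\,s).
\end{equation}
Here $\hat v\,s$ is the value of $v$ at $s$, and $\N\,s\,f$ says that $f$ holds at
all successors of $s$.

In the notation used below, coalescing turns $d(u,v)$ into
$\B{\lambda p,q: d(p,v)}(u,v)$. The box is a single fresh symbol. Its label
abstracts from the first argument but retains a copy of the second. If we open
the box and display the state, we obtain
\[
  \bigl(\lambda p\,q.\ p \imp \N\,s\,(\lambda s.\,\hat v\,s)\bigr)\;
  (\hat u\,s)\;(\hat v\,s),
\]
which $\beta$-reduces to~\eqref{eq:sample}. Had the label been
$\lambda p,q: d(p,q)$, reduction would have renamed the inner binder to avoid
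capturing $s$. The result
$\hat u\,s \imp \N\,s\,(\lambda s'.\,\hat v\,s)$ would read $v$ at the wrong state.

\subsection{Modalities as Binders}

Doligez et al.\ abstract from an argument in two situations, and prove a lemma
for each: the argument is \emph{rigid}, or its position is \emph{Leibniz}. In the
notation above, the first means that $s$ is not free in the argument. The second
means that the argument does not land under a $\lambda s$. Together they say just
that $s$ is not captured.

This view of modalities is not new. The translation with a single state variable
is Gallin's embedding of Montague's intensional logic in two-sorted type
theory~\cite{gallin,zimmermann}, and the same two situations form the side
condition on $\beta$-conversion in that logic. Lamport~\cite{lamport} discusses
capture by implicit binders in program logics. Embeddings of quantified modal
logic in type theory are used for automated reasoning by Benzm\"uller and
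Paulson~\cite{bp} and mechanized by Benzm\"uller and Kirchner~\cite{bk}. Opening
the boxes is a uniform substitution in the sense of Church~\cite{church}, and the
structure it induces is what Platzer~\cite{platzer} calls an adjoint
interpretation. What we add is the observation that these ideas reduce the
soundness of coalescing to checking that no variable is captured.

\section{First-Order Modal Logic}\label{sec:foml}

\subsection{Syntax}

We use the language of~\cite{coalescing}, which has rigid variables $x$, flexible
variables $v$ and operator symbols, and makes no distinction between terms and
formulas. Its expressions are
\[
  e \ ::=\ x \ \mid\ v \ \mid\ c(e,\ldots,e) \ \mid\ \forall x: e
    \ \mid\ \nabla e \ \mid\ d(e,\ldots,e),
\]
where $c$ is an operator symbol or one of $=$, $\FALSE$, $\imp$, and $d$ is a
defined operator. The other connectives are the usual abbreviations.

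A definition has the form $d(x_1,\ldots,x_n) \triangleq b$. Its parameters are
distinct rigid variables, and its body $b$ has no other free rigid variables and
uses only operators defined earlier. The expression $d(e_1,\ldots,e_n)$
abbreviates $b[e_1/x_1,\ldots,e_n/x_n]$, where quantified variables are renamed to
avoid capture. Unfolding all definitions gives the \emph{expansion} of an
expression. Since a body has no free rigid variables besides its parameters,
expansion commutes with substitution and creates no free rigid variables.

An expression is \emph{rigid} if no flexible variable and no $\nabla$ occurs in
its expansion. A rigid variable is \emph{modal in} $b$ if the expansion of $b$ has
a free occurrence of it under a $\nabla$. An argument position of $d$ is
\emph{Leibniz} if its parameter is not modal in the body of $d$.

\subsection{Semantics}

An interpretation $\II$ has a universe $U$ with two distinct elements $\true$ and
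$\false$, and assigns a function $U^n \to U$ to each $n$-ary operator symbol. The
logical symbols have fixed meanings, with values in $\{\true,\false\}$: we have
$\II(\FALSE)=\false$ and, for $a,a' \in U$ and $f: U \to U$,
\begin{itemize}
\item $\II(=)(a,a') = \true$ iff $a = a'$,
\item $\II(\imp)(a,a') = \true$ iff $a \neq \true$ or $a' = \true$,
\item $\II(\forall)(f) = \true$ iff $f$ is constantly $\true$.
\end{itemize}
A Kripke model $\MM$ adds to $\II$ a valuation $\xi$ of the rigid variables, a
non-empty set $\WW$ of states with a binary relation $R$, values
$\zeta(v,w) \in U$ for the flexible variables, and a map $\nabla_\MM: 2^U \to U$
that yields $\true$ exactly on the subsets of $\{\true\}$. The value of an
expression at a state $w$ is that of its expansion, computed by
\begin{align*}
  \sem{x}^\MM_w &= \xi(x), \qquad\quad \sem{v}^\MM_w = \zeta(v,w),\\
  \sem{c(e_1,\ldots,e_n)}^\MM_w
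    &= \II(c)\bigl(\sem{e_1}^\MM_w,\ldots,\sem{e_n}^\MM_w\bigr),\\
  \sem{\forall x: e}^\MM_w
    &= \II(\forall)\bigl(a \mapsto \sem{e}^{\MM[x:=a]}_w\bigr),\\
  \sem{\nabla e}^\MM_w
    &= \nabla_\MM\bigl(\{\sem{e}^\MM_{w'} : (w,w') \in R\}\bigr),
\end{align*}
where $\MM[x:=a]$ changes $\xi(x)$ to $a$. A formula \emph{holds} if its value is
$\true$. We write $\Gamma \models \varphi$ if $\varphi$ holds at all states of
every model in which $\Gamma$ holds at all states.

A FOL expression contains neither $\nabla$ nor defined operators, and any
flexible variables in it count as ordinary variables. It is evaluated in a
first-order structure, that is, an interpretation with a valuation. We write
$\Gamma \folmodels \varphi$ if $\varphi$ holds in every structure in which $\Gamma$
does.

\subsection{Expressions as $\lambda$-terms}\label{sec:lambda}

Consider simply typed $\lambda$-terms, up to renaming of bound variables, over a
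type $\iota$ of values and a type $\sigma$ of states. These types denote $U$ and
$\WW$, and function types denote full function spaces. All symbols are treated as
variables, so an \emph{environment} $\rho$ gives a value to each of them. Terms
are evaluated by
\[
  \sem{x}\rho = \rho(x), \qquad
  \sem{t\,t'}\rho = (\sem{t}\rho)(\sem{t'}\rho), \qquad
  \sem{\lambda x.\,t}\rho = \bigl(a \mapsto \sem{t}\rho[x:=a]\bigr),
\]
and as usual only the values of free variables matter. A substitution $\theta$
maps variables to terms of the same type, and $t\theta$ is the result of applying
it without capture. The following lemma is standard; see, for
example,~\cite{mitchell}.

\begin{lemma}\label{lem:subst}
  Let $\rho_\theta(x) = \sem{\theta(x)}\rho$. Then
  $\sem{t\theta}\rho = \sem{t}\rho_\theta$ for every term $t$. In particular,
  $\beta$-reduction preserves values.
\end{lemma}
\begin{proof}
  We use induction on $t$. Variables and applications are immediate. For
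  $t = \lambda x.\,r$, we may assume that $\theta$ moves only free variables of
  $t$ and, after renaming $x$, that $x$ is not free in their images. Then
  $t\theta = \lambda x.\,r\theta$ and
  $(\rho[x:=a])_\theta = \rho_\theta[x:=a]$, so the hypothesis for $r$ applies.
  Finally,
  $\sem{(\lambda x.\,r)\,t}\rho = \sem{r}\rho[x:=\sem{t}\rho] = \sem{r[t/x]}\rho$.
\end{proof}

A FOL expression is a $\lambda$-term once we curry its operators and read
$\forall x: e$ as $\forall\,(\lambda x.\,e)$. An environment that gives the logical
symbols their fixed meanings restricts to a first-order structure, and the two
evaluate FOL expressions by the same clauses.

For FOML, fix one variable $s:\sigma$, a symbol $\hat v: \sigma \to \iota$ for each
flexible variable $v$, and a symbol
$\N: \sigma \to (\sigma \to \iota) \to \iota$. The term $e^\circ$ is the expansion
of $e$, with
\[
  v \ \text{ written as }\ \hat v\,s
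  \qquad\text{and}\qquad
  \nabla b \ \text{ written as }\ \N\,s\,(\lambda s.\,b)
\]
throughout. Thus $s$ does not occur in $e^\circ$ if $e$ is rigid. A model $\MM$
and a state $w$ give an environment $\rho_{\MM,w}$ that extends $\II$ and $\xi$ by
\[
  s \mapsto w, \qquad
  \hat v \mapsto \zeta(v,\cdot), \qquad
  \N \mapsto \bigl((u,f) \mapsto \nabla_\MM(\{f(u') : (u,u') \in R\})\bigr),
\]
and gives arbitrary fixed values to the remaining variables. Updating $x$ in this
environment updates $\xi$, and updating $s$ changes the state. The clauses of the
Kripke semantics are therefore exactly the rules for evaluating $e^\circ$:
\begin{equation}\label{eq:kripke}
  \sem{e}^\MM_w = \sem{e^\circ}\rho_{\MM,w}.
\end{equation}

\section{Coalescing Modal Expressions}\label{sec:modal}

\subsection{The abstraction}\label{sec:def}

For a list $\vec x$ of $k$ rigid variables and an expression $b$, the \emph{box}
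$\B{\lambda \vec x: b}$ is a fresh $k$-ary operator symbol. Labels that differ
only in the names of bound variables give the same box. The FOL expression
$\FOL[\vec y]{e}$ is defined by the following rules, in which the list $\vec y$
records the enclosing quantifiers. We write $\FOL{e}$ when $\vec y$ is empty, and
$\FOL{\Gamma}$ for $\{\FOL{\psi} : \psi \in \Gamma\}$.
\begin{enumerate}
\item Rigid and flexible variables are unchanged.
\item $\FOL[\vec y]{(c(e_1,\ldots,e_n))}
      = c\bigl(\FOL[\vec y]{(e_1)},\ldots,\FOL[\vec y]{(e_n)}\bigr)$.
\item $\FOL[\vec y]{(\forall x: e)} = \forall x: \FOL[x,\vec y]{e}$.
\item $\FOL[\vec y]{(\nabla e)} = \B{\lambda \vec z: \nabla e}(\vec z)$, where
  $\vec z$ lists the members of $\vec y$ that are free in $e$.
\item For $d(e_1,\ldots,e_n)$, choose a set of \emph{starred} positions, each of
  which is Leibniz or holds a rigid argument. Take distinct new rigid variables
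  $\vec p = p_1,\ldots,p_n$, and let $a_i$ be $p_i$ if position $i$ is starred and
  $e_i$ otherwise. Then
  \[
    \FOL[\vec y]{(d(e_1,\ldots,e_n))} =
    \B{\lambda \vec z,\vec p: d(a_1,\ldots,a_n)}
    \bigl(\vec z, \FOL[\vec y]{(e_1)},\ldots,\FOL[\vec y]{(e_n)}\bigr),
  \]
  where $\vec z$ lists the members of $\vec y$ that are free in some unstarred
  argument.
\end{enumerate}
Rules 1--4 are those of~\cite{coalescing}. In rule~5, that paper stars every
eligible position%
\footnote{It describes Leibniz positions both as we do and recursively: the
  parameter must occur neither under $\nabla$ nor within a non-Leibniz argument of
  an earlier operator. The recursive condition implies ours, by induction on the
  order of the definitions, since unfolding never moves such an occurrence under
  a $\nabla$. The free choice in rule~5 therefore covers both descriptions.}
and writes the box as $\B{d,\epsilon_1,\ldots,\epsilon_n}$, where $\epsilon_i$ is
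$\ast$ or $e_i$. Our amendment is the list $\vec z$ in rule~5. When that list is
empty, only the notation differs.

Rules 4 and 5 have a common form. Each writes the given expression as
$b[t_1/x_1,\ldots,t_k/x_k]$, where every $t_j$ is a rigid variable or an immediate
subexpression, and returns
\begin{equation}\label{eq:form}
  \B{\lambda \vec x: b}\bigl(\FOL[\vec y]{(t_1)},\ldots,\FOL[\vec y]{(t_k)}\bigr).
\end{equation}
In rule~4 we have $\vec x = \vec t = \vec z$. In rule~5 we have
$\vec x = \vec z,\vec p$ and $\vec t = \vec z,e_1,\ldots,e_n$. (Repetitions in
$\vec z$ are harmless, since its members are substituted for themselves.) Both
rules satisfy two conditions:
\begin{itemize}
\item[(A)] No member of $\vec y$ is free in $\lambda \vec x: b$.
\item[(B)] If $x_j$ is modal in $b$, then $t_j$ is rigid.
\end{itemize}
Condition~(A) holds by the choice of $\vec z$. For~(B), the members of $\vec z$ are
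rigid, and $p_i$ can be modal in $d(a_1,\ldots,a_n)$ only if position $i$ is
starred but not Leibniz, in which case $e_i$ is rigid.

\subsection{Soundness}

\begin{theorem}\label{thm:main}
  Let the FOML formula $\varphi$ and the set of FOML formulas $\Gamma$, which may
  contain defined operators, be coalesced by rules 1--5. Then
  $\FOL{\Gamma} \folmodels \FOL{\varphi}$ implies $\Gamma \models \varphi$.
\end{theorem}
\begin{proof}
  Let $\theta$ be the substitution that opens the boxes and displays the state,
  \[
    \theta\bigl(\B{\lambda \vec x: b}\bigr) = \lambda \vec x.\,b^\circ,
    \qquad \theta(v) = \hat v\,s,
  \]
  and that fixes all other symbols. We claim that for all $e$ and $\vec y$,
  \begin{equation}\label{eq:reduce}
    (\FOL[\vec y]{e})\theta \;\red\; e^\circ,
  \end{equation}
  where $\red$ denotes zero or more $\beta$-steps. We follow the recursion that
  defines $\FOL[\vec y]{e}$. Rules 1 and 2 are immediate. In rule~3, condition~(A)
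  says that $x$ is free in no label below the quantifier, so $\theta$ passes under
  $\forall x$ without renaming and the hypothesis for the body applies. In rules 4
  and 5, we have $e = b[\vec t/\vec x]$, and by the hypothesis for the $t_j$ the
  image of~\eqref{eq:form} under $\theta$ reduces to
  \[
    (\lambda \vec x.\,b^\circ)\;t_1^\circ \cdots t_k^\circ
    \;\red\; b^\circ[t_1^\circ/x_1,\ldots,t_k^\circ/x_k].
  \]
  Both this last term and $e^\circ$ arise from $b^\circ$ by renaming quantified
  variables apart and writing $t_j^\circ$ for each free $x_j$. They could differ
  only where a free $s$ of some $t_j^\circ$ lands under a $\lambda s$, which the
  former would rename and the latter would not. Condition~(B) excludes this, and
  \eqref{eq:reduce} follows.

  Now let $\Gamma$ hold at a state $w$ of a model $\MM$, and put
  $\rho = \rho_{\MM,w}$. Since $\theta$ fixes the logical symbols, $\rho_\theta$
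  restricts to a first-order structure $\St$. By Lemma~\ref{lem:subst},
  \eqref{eq:reduce} and~\eqref{eq:kripke}, every expression $e$ satisfies
  \[
    \sem{\FOL{e}}\rho_\theta
    \;=\; \sem{(\FOL{e})\theta}\rho
    \;=\; \sem{e^\circ}\rho
    \;=\; \sem{e}^\MM_w .
  \]
  Hence $\FOL{\Gamma}$ holds in $\St$. By assumption so does $\FOL{\varphi}$, and
  therefore $\varphi$ holds at $w$.
\end{proof}

\section{Coalescing First-Order Expressions}\label{sec:ml}

The second abstraction of~\cite{coalescing} needs no $\beta$-reduction. We include
its soundness, their Theorem~2, with what is essentially their argument. The
formula $\ML{e}$ keeps the outer structure of $e$ built from flexible variables,
$\FALSE$, $\imp$ and $\nabla$. It replaces each maximal subexpression $b$ of any
other form by a propositional variable $\B{b}$, again up to renaming of bound
variables. The relation $\mlmodels$ is defined like $\models$, over propositional
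Kripke models.

\begin{theorem}\label{thm:ml}
  Let $\HH$ consist of the formulas $\B{b} \imp \nabla\B{b}$, where $b$ is rigid
  and $\B{b}$ occurs in $\ML{\Gamma}$ or $\ML{\varphi}$. Then
  $\ML{\Gamma} \cup \HH \mlmodels \ML{\varphi}$ implies $\Gamma \models \varphi$.
\end{theorem}
\begin{proof}
  Let $\Gamma$ hold at all states of $\MM$. On the frame $(\WW,R)$, make $v$ true
  where $v$ holds in $\MM$, and make $\B{b}$ true where $b$ holds in $\MM$. The
  connectives $\FALSE$, $\imp$ and $\nabla$ have the same truth conditions in both
  logics, so $\ML{e}$ and $e$ hold at the same states. For rigid $b$, the term
  $b^\circ$ does not contain $s$, so by~\eqref{eq:kripke} the truth of $\B{b}$ does
  not depend on the state. Thus $\ML{\Gamma} \cup \HH$ holds everywhere, and
  hence so do $\ML{\varphi}$ and $\varphi$.
\end{proof}

\section{Bound Variables in Arguments of Defined Operators}\label{sec:counter}

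Without the list $\vec z$, rule~5 violates condition~(A). The resulting failure
affects the theorem itself, and not only our proof.

\begin{proposition}\label{prop:counter}
  Suppose that $\vec z$ is omitted from rule~5, as in Section~6.3
  of~\cite{coalescing}. Then there is a formula that is not valid in FOML but
  whose abstraction is valid in FOL.
\end{proposition}
\begin{proof}
  Define $\pos(p) \triangleq \lnot\nabla\lnot p$, let $v$ be flexible, and consider
  \[
    \bigl(\exists x: x \neq v \land \pos(x=v)\bigr) \;\imp\;
    \bigl(\forall x: x \neq v \imp \pos(x=v)\bigr).
  \]
  The argument $x=v$ is not rigid and its position is not Leibniz. Both
  applications of $\pos$ therefore become $F(x=v)$, with the same unary symbol
  $F = \B{\pos,\,x=v}$. Whenever $x \neq v$ holds, the argument of $F$ has the
  value $\false$. So the abstracted antecedent implies $\II(F)(\false) = \true$,
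  which implies the abstracted consequent.

  On the other hand, take $U = \{0,1,2\}$, $\WW = \{0,1\}$, $R = \WW \times \WW$
  and $\zeta(v,w) = w$. Then $\pos(x=v)$ holds iff $x$ has the value $0$ or $1$. At
  state $0$, the value $1$ witnesses the antecedent and the value $2$ refutes the
  consequent.
\end{proof}

The proof sketch of Theorem~6 in~\cite{coalescing} interprets $F$ using one fixed
value of $x$, which cannot follow the quantifier. The amended rule produces
$\B{\lambda x,p: \pos(x=v)}(x,\,x=v)$ and so keeps the dependence on $x$. The
proposition concerns the printed rule; we make no claim about its implementation
in the TLA$^+$ Proof System.

\section{Conclusion}\label{sec:conclusion}

Coalescing by rules 1--5 is sound because it can be undone without capturing a
variable. Condition~(A) protects the quantified variables, and condition~(B)
protects the state. The two lemmas of~\cite{coalescing} on rigid arguments and
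Leibniz positions give way to the syntactic check of~(B). Their two
interpretations of fresh symbols become the single environment $\rho_\theta$. It is
well defined automatically, since labels that agree up to renaming give the same
$\lambda$-term. Their two semantic comparisons become the
reduction~\eqref{eq:reduce}, which mentions no model. The price is the notation of
Section~\ref{sec:lambda}. For the basic language alone the saving is small, and
$\St$ is the structure they construct. The main gain is that defined operators
need no additional semantic argument.

The same check applies to variants of the abstraction. For example, Doligez et
al.\ suggest reordering the variables $\vec z$ so that more subformulas share a
box. Reordering preserves the form~\eqref{eq:form} and conditions (A) and~(B), so
the proof of Theorem~\ref{thm:main} covers that refinement unchanged.

\end{document}
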